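# Uniform Length Bounds and Sharp Complexity of Hybrid Conjugate Gradient Methods for Analytic Vector Optimization with Polyhedral Cones

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study nonconvex vector optimization with a finitely generated ordering cone. The objective is $C^1$ and is semialgebraic, real analytic, or more generally definable in a polynomially bounded o-minimal structure. We prove that the steepest descent curves in a bounded region have uniformly bounded length, which is the vector counterpart of a theorem of Kurdyka. For polynomial objectives of given degree and dimension, the bound is a constant times the diameter of the region, whatever the coefficients. A discrete form of the theorem strengthens the Zoutendijk condition by one power of the criticality measure. Consequently, on a bounded level set with Lipschitz Jacobian, the hybrid conjugate gradient methods of Luo and Peng find an $\varepsilon$-critical point in $O(1/\varepsilon)$ iterations, uniformly over starting points and Wolfe step sizes. One fixed cubic problem shows that no monotone method along descent directions has a better order. The constants in the upper bounds are not explicit.

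**Key words:** Vector optimization; Hybrid conjugate gradient; Length of trajectories; Zoutendijk condition; Iteration complexity

## 0 Introduction

Conjugate gradient (CG) methods minimize a map $F:\mathbb R^n\to\mathbb R^m$ with respect to a cone $K$ by the iteration

$$x^{k+1}=x^k+\alpha_kd^k,\tag{0.1}$$

$$d^1=v(x^1),\qquad d^k=v(x^k)+\beta_kd^{k-1}\quad(k\ge2),\tag{0.2}$$

where $v(x)$ is the steepest descent direction of [1, 2]. The number $\|v(x)\|$ measures criticality and equals the gradient norm in the scalar case. Lucambio Pérez and Prudente [3] introduced these methods, and recently settled the convergence questions for the pure Fletcher–Reeves and Dai–Yuan parameters [4]. Hybrid parameters were proposed by Yahaya and Kumam [5] and by Luo and Peng [6], whose two methods are called Nhyb1 and Nhyb2. The conclusion in these works is $\liminf_k\|v(x^k)\|=0$, with no rate.

For nonconvex problems, steepest descent reaches $\|v(x^k)\|\le\varepsilon$ in $O(\varepsilon^{-2})$ iterations [7], and so do the CG methods of [8]. For general smooth objectives in unrestricted dimension this order cannot be improved [9]. Most objectives used in practice, however, are analytic or semialgebraic.

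In the scalar case such structure gives much more. Łojasiewicz [10] proved that bounded gradient curves of analytic functions have finite length; see [11] for descent methods. Kurdyka [12] proved that, for definable functions, a single bound serves for all gradient curves in a bounded region. D'Acunto and Kurdyka [13] obtained bounds for polynomials that do not depend on the coefficients. Josz [14] used uniform length bounds to analyze the gradient method, and Daniilidis and Drusvyatskiy [15] extended Kurdyka's argument to definable one-parameter families of sets.

The scalar argument selects a point of nearly smallest gradient on each level set. These points form one definable curve, whose length controls that of every trajectory. This does not carry over to the vector steepest descent curves $\dot x=v(x)$ of [16]. Their values follow monotone curves in $\mathbb R^m$ that vary with the trajectory and need not be definable. Moreover, the critical values may fill a hypersurface. This raises two questions: does a uniform length bound hold in vector optimization, and what does it imply for CG methods?

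We answer both for finitely generated cones and for objectives definable in a polynomially bounded o-minimal structure. Let $R$ be the diameter of the region considered.

1. Every steepest descent curve in the region has length at most $\Lambda R$ (Theorem 3.1 and Corollary 3.1). For polynomials, $\Lambda$ depends only on the degree, the dimension and the cone data.
2. If the region contains the level set and $JF$ is $L$-Lipschitz on that set, every descent method with Wolfe steps satisfies
$$\sum_k\frac{\psi^2(x^k,d^k)}{\|d^k\|^2\,\|v(x^k)\|}=O(LR),$$
with $\psi$ as in (1.1) (Theorem 4.1). The Zoutendijk condition of [3] has no factor $\|v(x^k)\|$ in the denominator.
3. Under the same assumptions, Nhyb1 and Nhyb2 need $O(LR/\varepsilon)$ iterations (Theorem 4.2). The order $1/\varepsilon$ is attained on a single polynomial problem with two objectives (Theorem 4.3).

The proof combines three known ideas. Logarithmic images of such definable sets are essentially polyhedral [17, 18]. Long sequences contain subsequences that grow geometrically after a suitable change of variable [19]. Vectors admit sign-compatible decompositions into finitely many fixed directions [20]. The new step is a two-parameter estimate (Lemma 3.4), which together with these ideas controls arbitrary monotone curves.

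Section 1 fixes the notation and Section 2 recalls the algorithms. Section 3 proves the length theorem, and Section 4 derives the complexity bounds. Section 5 concludes.

## 1 Preliminaries

Let $F$ be continuously differentiable, and let

$$K=\{y\in\mathbb R^m\mid\langle w_i,y\rangle\ge0,\ i=1,\dots,r\},\qquad w_i\neq0,$$

be pointed with nonempty interior. Write $y\preceq_Ky'$ if $y'-y\in K$, and $y\prec_Ky'$ if $y'-y\in\operatorname{int}K$.

Let $C$ be a compact semialgebraic set of unit vectors generating the dual cone $K^*$. One may take all unit vectors of $K^*$, as in [6], or only the extreme ones. Fix $e\in\operatorname{int}K$ and $e_0>0$ with $e_0\le\langle w,e\rangle\le1$ for all $w\in C$. Define

$$\psi(x,d)=\max_{w\in C}\langle w,JF(x)d\rangle,\qquad v(x)=\arg\min_d\Big\{\psi(x,d)+\tfrac12\|d\|^2\Big\}.\tag{1.1}$$

A vector $d$ is a $K$-descent direction at $x$ if $\psi(x,d)<0$. The point $x$ is $K$-critical if $v(x)=0$, and $\varepsilon$-critical if $\|v(x)\|\le\varepsilon$.

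**Lemma 1.1.** (cf. [2, 4]) *The following statements hold.*

- (i) $\|v(x)\|=\min_{w\in\operatorname{conv}C}\|JF(x)^\top w\|$ *and* $\psi(x,v(x))=-\|v(x)\|^2$.
- (ii) $\psi(x,\cdot)$ *is sublinear and* $\psi(x,d)\ge-\|v(x)\|\|d\|$.
- (iii) *With $E=\|JF(x)-JF(x')\|$, we have* $|\psi(x,d)-\psi(x',d)|\le E\|d\|$ *and* $\big|\|v(x)\|-\|v(x')\|\big|\le E$.

*Proof.* The minimax theorem gives (i), with $v(x)=-JF(x)^\top w$ for a minimizing $w$. This representation gives the inequality in (ii). Part (iii) holds because $\|w\|\le1$ on $\operatorname{conv}C$. $\square$

**Definition 1.1.** [3] Let $0<\rho<\sigma<1$. A step $\alpha>0$ along a $K$-descent direction $d$ satisfies the *Wolfe conditions* if

$$F(x+\alpha d)\preceq_KF(x)+\rho\alpha\psi(x,d)e,\qquad\psi(x+\alpha d,d)\ge\sigma\psi(x,d).\tag{1.2}$$

The strong Wolfe steps used in [6] satisfy (1.2).

We fix a polynomially bounded o-minimal structure on the real field [21], and call its definable sets and maps *tame*. The reader may take tame to mean semialgebraic, or globally subanalytic. The second class contains the restriction to a ball of every real analytic map on $\mathbb R^n$. Let $\mathbb E$ be the field of exponents $\lambda$ for which $y\mapsto y^\lambda$ is tame on $(0,\infty)$. In both examples $\mathbb E=\mathbb Q$. A family of sets or maps is tame if it is jointly tame in the variables and in finitely many real parameters.

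We use the following standard facts [21]. Tameness is preserved by first-order definitions. Tame sets admit cell decompositions and tame selections. Tame maps are $C^1$ outside a null set. In a tame family of functions of one variable, each domain splits into a uniformly bounded number of points and intervals on which the function is $C^1$ and monotone. We also need the preparation theorem, due to Parusiński and to Lion and Rolin in the subanalytic case.

**Lemma 1.2.** [22, Theorem 2.1] *Let $g_1,\dots,g_D:\mathbb R^q\times\mathbb R\to\mathbb R$ be tame. Then $\mathbb R^q\times\mathbb R$ is covered by finitely many tame sets, on each of which $y\ne\theta(p)$ and*

$$g_j(p,y)=a_j(p)\,|y-\theta(p)|^{\lambda_j}\,\omega_j(p,y),\qquad\tfrac12\le\omega_j\le2,\quad j=1,\dots,D.$$

*Here the functions $\theta,a_j,\omega_j$ are tame, $\lambda_j\in\mathbb E$, and all of them depend on the set.*

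## 2 Two hybrid conjugate gradient algorithms for vector optimization

Write $v^k=v(x^k)$ and $\xi_k=|\psi(x^k,d^{k-1})-\psi(x^{k-1},d^{k-1})|$. For $u>0$ and $t_2>t_1>0$, the parameters of [6] are

$$\beta_k^{MVFR}=\frac{t_1\|v^k\|^2}{\|v^{k-1}\|^2+t_2\xi_k},\qquad\beta_k^{MVCD}=\frac{t_1\|v^k\|^2}{-\psi(x^{k-1},d^{k-1})+t_2\xi_k},$$

$$\beta_k^{MVPRP}=\frac{\|v^k\|^2+\psi(x^{k-1},v^k)}{\|v^{k-1}\|^2+u\xi_k}.$$

Put $\vartheta=t_1$ for Nhyb1 and $\vartheta=t_1t_2/(t_2-t_1)$ for Nhyb2. The restrictions imposed in [6] amount to $\vartheta<\sqrt6/3$. We need only $\vartheta<1$.

**Algorithm 2.1. [Nhyb1 and Nhyb2]**

Step 1. Take $x^1\in\mathbb R^n$ and parameters with $\vartheta<1$. Let $k=1$.

Step 2. Stop if $v^k=0$.

Step 3. Form $d^k$ by (0.2) with $\beta_k=\max\{0,\min\{\bar\beta_k,\beta_k^{MVPRP}\}\}$. Here $\bar\beta_k=\beta_k^{MVFR}$ for Nhyb1 and $\bar\beta_k=\beta_k^{MVCD}$ for Nhyb2.

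Step 4. Find $\alpha_k$ satisfying (1.2), update by (0.1), increase $k$ by one and return to Step 2.

Only the following two properties of the directions will be used. The first is proved as in [6, Lemma 2.1].

**Lemma 2.1.** *With $c=1-t_1/t_2$, Algorithm 2.1 satisfies*

$$\psi(x^k,d^k)\le-c\|v^k\|^2\quad(k\ge1),\qquad|\beta_k|\le\vartheta\frac{\|v^k\|^2}{\|v^{k-1}\|^2}\quad(k\ge2).\tag{2.1}$$

*Proof.* The first inequality holds for $k=1$. Suppose it holds for $k-1$. Then $0\le\beta_k\le\bar\beta_k$, and dropping $t_2\xi_k$ from the denominator gives the second inequality.

If $\psi(x^k,d^{k-1})>0$, then $\xi_k\ge\psi(x^k,d^{k-1})$. Hence $\beta_k\psi(x^k,d^{k-1})\le(t_1/t_2)\|v^k\|^2$ in all cases. Sublinearity now gives $\psi(x^k,d^k)\le-c\|v^k\|^2$. $\square$

## 3 A uniform length theorem

**Assumption 3.1.** The restriction $F|_\Omega$ belongs to a fixed tame family $\mathcal F$ of $C^1$ maps, each defined on a nonempty bounded open set $\Omega\subset\mathbb R^n$. We put $R=\operatorname{diam}\Omega$.

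**Remark 3.1.** One such family consists of all polynomial maps of degree at most a given number, restricted to all open balls. Another consists of a single real analytic map restricted to a single ball.

**Definition 3.1.** A *descent chain* is a measurable map $x:I\to\Omega$, defined on an interval, such that

$$F(x(t'))\preceq_KF(x(t))-(t'-t)e\qquad\text{whenever }t<t'.$$

A descent chain need not be continuous or tame. Our aim is to bound $\int_Idt/\|v(x(t))\|$ over all descent chains.

We begin with three auxiliary lemmas. For a finite set $\mathcal H$ of linear forms, an *$\mathcal H$-polyhedron* is a set $\{z\mid l(z)\le c_l,\ l\in\mathcal H\}$ with $c_l\in\mathbb R\cup\{+\infty\}$. Logarithms of vectors are taken componentwise. The first lemma is a uniform version of the polyhedrality results of [17, 18].

**Lemma 3.1.** *Let $S\subset\mathbb R^q\times\mathbb R^n$ and $G:S\to(0,\infty)^D$ be tame, and put $Y_p=\{\log G(p,x)\mid(p,x)\in S\}$. There are a finite set $\mathcal H$ of linear forms with coefficients in $\mathbb E$ and numbers $N,B$ with the following property. For every $p$, some union $P$ of at most $N$ $\mathcal H$-polyhedra satisfies*

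$$Y_p\subset P\subset Y_p+[-B,B]^D.$$

*Proof.* We use induction on $n$, for all $D$ at once. For $n=0$ the set $Y_p$ has at most one point.

Let $n\ge1$ and write $x=(x',y)$. The assertion is stable under finite unions. Apply Lemma 1.2 in the variable $y$, split according to the sign of $y-\theta$, and take $|y-\theta|$ as the new last variable. After a cell decomposition we may assume that

$$S=\{(p,x',y)\mid(p,x')\in S',\ y\in I(p,x')\},\qquad\tfrac12\le\frac{G_j}{a_j(p,x')\,y^{\lambda_j}}\le2.$$

Here $I$ is either an interval $(b^-,b^+)$ with $0\le b^-<b^+\le\infty$, or a point $b^-=b^+>0$. After further splitting, $b^-$ is identically zero or everywhere positive, and $b^+$ is identically infinite or everywhere finite. An endpoint equal to $0$ or $\infty$ is omitted below, together with the inequality involving it.

The induction hypothesis for $(a_1,\dots,a_D,b^-,b^+)$ on $S'$ gives a union $P'$ and a constant $B'$. Put

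$$P=\{\alpha+s\lambda+\zeta\mid(\alpha,s^-,s^+)\in P',\ s^-\le s\le s^+,\ \|\zeta\|_\infty\le\log2\}.$$

Then $Y_p\subset P$. Conversely, take a point of $P$. Choose $x'$ such that $\log(a,b^-,b^+)$ is within $B'$ of $(\alpha,s^-,s^+)$ in the maximum norm. There is $y\in I(p,x')$ with $|\log y-s|\le B'+1$. Hence the point is within $B'+\|\lambda\|_\infty(B'+1)+2\log2$ of $Y_p$.

Each piece of $P$ is the projection of a polyhedron whose coefficient matrix belongs to a fixed finite set of matrices over $\mathbb E$. Fourier–Motzkin elimination describes these projections by linear forms that do not depend on the right-hand sides. These forms make up $\mathcal H$. $\square$

**Lemma 3.2.** *Let $g$ range over a uniformly bounded tame family of maps defined on subintervals of $(0,\infty)$, and put $\phi(s)=g(\exp s)$. There is $B>0$, depending only on the family, such that*

- (i) $\int\|\phi'(s)\|\,ds\le B$;
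- (ii) *for $0<\gamma\le\frac12$, the set $\{s\mid\|\phi'(s)\|>\gamma\}$ has measure at most $B\log(1/\gamma)$.*

*Proof.* It suffices to treat scalar functions with $|g|\le1$. Part (i) follows from the bound on the number of intervals of monotonicity.

For (ii), note that $\phi'(s)=yg'(y)$ is tame as a function of $y=\exp s$. Up to finitely many points, the set in question is therefore a union of boundedly many intervals on which $\phi$ is $C^1$ and $|\phi'|$ is monotone. It is enough to bound the length $\ell\ge1$ of a compact subinterval of one of them.

Start at the endpoint $s_0$ where $|\phi'|$ is smaller, and put $G(s)=|\phi(s_0\pm s)-\phi(s_0)|$ for $0\le s\le\ell$. Then $G$ is convex, $G(0)=0$, and $\gamma\le G\le2$ on $[1,\ell]$.

The functions $y\mapsto G(\log y)$ belong to a tame family. Apply Lemma 1.2 to them and to the function $y$. This covers $[1,\ell]$ by boundedly many intervals, possibly degenerate, on each of which

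$$|\log G(s)-\alpha-\lambda\omega(s)|\le\log2,\qquad|s-\alpha'-\lambda'\omega(s)|\le\log2.$$

Here $\omega(s)=\log|\exp s-\theta|$, the numbers $\alpha,\alpha',\theta$ are constant on the interval, and $(\lambda,\lambda')$ lies in a fixed finite set.

Let $s<s'$ lie in one of these intervals. If $\lambda\ne0$, the two estimates and $\gamma\le G\le2$ give $s'-s\le B'\log(1/\gamma)$ with a uniform $B'$. If $\lambda=0$, convexity gives $s'/s\le G(s')/G(s)\le4$. In both cases

$$s'\le4s+B'\log(1/\gamma),$$

and this extends to the closure of the interval. Starting from $s=1$, we reach $\ell$ after boundedly many applications of this inequality. This proves (ii). $\square$

A *scale with center $\bar\eta$* is one of the two functions

$$U(\eta)=\eta-\bar\eta\ \text{ on }(\bar\eta,\infty),\qquad U(\eta)=\frac1{\bar\eta-\eta}\ \text{ on }(-\infty,\bar\eta).$$

Both are positive and increasing, and $(\log U)'(\eta)=1/|\eta-\bar\eta|$. The next lemma is a standard Ramsey argument; see [19].

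**Lemma 3.3.** *For all $k$ and $r$ there is $N$ with the following property. Given $r+1$ strictly increasing real sequences of length $N$, one can choose $k+1$ common indices and scales $U_0,\dots,U_r$ such that, along these indices, the $i$th sequence lies in the domain of $U_i$ and its image under $U_i$ at least doubles at each step.*

*Proof.* Consider one sequence. Color a triple $a<b<c$ of its terms red if $b-a\le c-b$, and blue otherwise. Ramsey's theorem gives a long monochromatic subsequence. If it is red, remove its first term and use that term as the center of a scale of the first type. If it is blue, do the same with its last term and a scale of the second type. The doubling property follows from the color. It passes to subsequences, so the sequences can be treated one after another. $\square$

We now set up the main estimate. Replacing $F$ by $F(x_0+R\,\cdot)$, with $x_0\in\Omega$, produces another tame family, preserves descent chains and multiplies $\|v\|$ by $R$. Until the end of the proof of Theorem 3.1 we may thus assume that $R=1$ and that $\Omega$ lies in the unit ball. Define

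$$\eta_0(x,t)=t,\qquad\eta_i(x,t)=-\big\langle w_i,F(x)+\tfrac t2e\big\rangle\quad(i=1,\dots,r).$$

All these functions increase strictly along a descent chain.

Given scales $U_0,\dots,U_r$, let $\bar t$ be the center of $U_0$. Let $S$ be the set of $(x,t,h)\in\Omega\times\mathbb R\times(0,\infty)$ such that each $\eta_i(x,t)$ lies in the domain of $U_i$ and

$$h\,\|v(x)\|\le|t-\bar t|.\tag{3.1}$$

On $S$ define

$$Z(x,t,h)=\big(\log U_0(\eta_0),\dots,\log U_r(\eta_r),\log h\big)\in\mathbb R^{r+2},$$

with coordinates numbered $0,\dots,r+1$. Apply Lemma 3.1 with $F$ and the scales as parameters. We obtain $\mathcal H,N_1,B_1$, independent of these parameters, such that $Z(S)$ is covered by at most $N_1$ $\mathcal H$-polyhedra contained in

$$\widehat Z=Z(S)+[-B_1,B_1]^{r+2}.$$

We add the coordinate forms to $\mathcal H$.

Call a pair $a,b\in\mathbb E^{r+2}$ *admissible* if $a_0>0$, and $a_i\ge0$, $b_i>0$ for $i=0,\dots,r$. The two vectors may be parallel.

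**Lemma 3.4.** *For each admissible pair there are $A,B_2,\kappa>0$, independent of $F$ and the scales, with the following property. If $\ell\ge A$ and the set $z^*+[0,\ell]a+[0,A]b$ lies in $\widehat Z$, then it contains a point $z$ with $z_{r+1}\le B_2-\kappa\ell$.*

*Proof.* For every $(s_1,s_2)\in[0,\ell]\times[0,A]$ there is $(x,t,h)\in S$ with

$$Z(x,t,h)=z^*+s_1a+s_2b+\log E,\qquad E\in[1/Q,Q]^{r+2},\quad Q=\exp B_1.\tag{3.2}$$

Since $a,b\in\mathbb E^{r+2}$, the exponentiated form of (3.2) is a tame condition in $\exp s_1$, $\exp s_2$, $\exp z^*$ and the other parameters. Choose $(x,t,h)$ as a tame function of these quantities, and put $g=(x,E)$.

The map $g$ is uniformly bounded. Lemma 3.2 therefore applies in each variable, with a constant $B$ that does not depend on $A$, $\ell$, $z^*$, $F$ or the scales. Put $\nu=\frac12\min_{i\le r}b_i$, and choose $A$ so that

$$A\ge3B\log2,\qquad 3QB/A\le\nu.$$

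Let $\gamma=\exp(-\ell/(3B))$, so that $\gamma\le\frac12$. By Lemma 3.2 and Fubini's theorem, each of the inequalities

$$\|\partial_1g\|\le\gamma,\qquad\|\partial_2g\|\le3B/A$$

fails on at most one third of the rectangle. Hence both hold at some interior point where $g$ is differentiable. By (3.2), $t$ is differentiable there as well, and for $i\le r$,

$$\partial_1Z_i\ge a_i-Q\gamma,\qquad\partial_2Z_i\ge b_i-3QB/A\ge\nu.$$

A small movement in the second variable thus compensates for the errors in the first. For the directional derivative $\mathsf D=\partial_1+(Q\gamma/\nu)\partial_2$ we obtain

$$\mathsf DZ_i\ge a_i\ge0\quad(i\le r),\qquad\|\mathsf Dx\|\le2\gamma.$$

The case $i=0$ gives $\mathsf Dt\ge a_0|t-\bar t|$. The cases $i=1,\dots,r$ give $\mathsf D\eta_i\ge0$, which means $JF(x)\mathsf Dx\preceq_K-\frac12(\mathsf Dt)e$. By Lemma 1.1(ii),

$$\tfrac12e_0a_0|t-\bar t|\le-\psi(x,\mathsf Dx)\le2\gamma\|v(x)\|.$$

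Together with (3.1), this yields $h\le4\gamma/(e_0a_0)$. By (3.2), the last coordinate of $z^*+s_1a+s_2b$ is at most $B_1+\log(4/(e_0a_0))-\ell/(3B)$. $\square$

**Theorem 3.1.** *Let Assumption 3.1 hold. There is $\Lambda<\infty$, depending only on $\mathcal F$, the finitely generated cone $K$, $C$ and $e$, such that every descent chain satisfies*

$$\int_I\frac{dt}{\|v(x(t))\|}\le\Lambda R,$$

*with the convention $1/0=\infty$.*

*Proof.* We keep the normalization $R=1$.

*Step 1: a finite set of directions.* The hyperplanes $\ker l$, $l\in\mathcal H$, divide $\mathbb R^{r+2}$ into finitely many closed cones, on each of which every $l$ is nonnegative or nonpositive. Each cone is generated by finitely many vectors of $\mathbb E^{r+2}$ with maximum norm one. Let $\mathcal A$ be the set of all these generators, and let $M=|\mathcal A|$.

Suppose that $z,z'$ lie in an $\mathcal H$-polyhedron $\Pi$ and that $z'_i>z_i$ for all $i\le r$. Write $z'-z=\sum\lambda_aa$ with $\lambda_a\ge0$, using the generators of one of the cones. Then:

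- (a) Every generator used has $a_i\ge0$ for $i\le r$. For each $i\le r$, one of them has $a_i>0$ and $\lambda_a\ge(z'_i-z_i)/M$.
- (b) If $0\le\lambda'_a\le\lambda_a$, the value of each $l\in\mathcal H$ at $z+\sum\lambda'_aa$ lies between $l(z)$ and $l(z')$. Hence this point is in $\Pi$, and its last coordinate lies between $z_{r+1}$ and $z'_{r+1}$.

Only finitely many admissible pairs consist of sums of subsets of $\mathcal A$. Choose $A,B_2,\kappa$ so that Lemma 3.4 holds for all of them. Put

$$H=\exp(B_2+2AM+\kappa A),\qquad J=\lceil2AM/\log2\rceil,$$

and fix $k$ so large that

$$\frac1{N_1}\Big(\frac k{N_1}-J-1\Big)>\frac{2MH}\kappa.\tag{3.3}$$

Let $N$ be given by Lemma 3.3. We show that $\Lambda=N$ works.

*Step 2: choice of scales and of a polyhedron.* Suppose that the integral exceeds $N$. Truncating the integrand, we obtain a bounded positive measurable function $W$ with $W(t)\|v(x(t))\|\le1$ and $\int_IW>N$. Let $\mu$ be the measure $W\,dt$. Choose $N$ points of $I$ such that the interval between any two consecutive ones has $\mu$-measure at least one.

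Apply Lemma 3.3 to the values of $\eta_0,\dots,\eta_r$ along the chain at these points. It gives scales and points $\tau_0<\dots<\tau_k$. For $t\in[\tau_0,\tau_k]$ put

$$h(t)=W(t)|t-\bar t|,\qquad z(t)=Z(x(t),t,h(t)).$$

These are well defined, since $(x(t),t,h(t))\in S$. For $i\le r$, the function $z_i$ is strictly increasing and gains at least $\log2$ on each gap $[\tau_j,\tau_{j+1}]$. Also $dz_0=dt/|t-\bar t|$, so that

$$d\mu=h\,dz_0.\tag{3.4}$$

At most $N_1$ polyhedra cover $Z(S)$. By the pigeonhole principle, one of them, $\Pi\subset\widehat Z$, has the following property: the set $T=\{t\mid z(t)\in\Pi\}$ has $\mu$-measure at least $1/N_1$ in each of at least $k/N_1$ gaps.

Let $[\tau_j,\tau_{j+1}]$ be the last such gap, and pick $t''\in T$ in it. Put $T'=T\cap[\tau_0,\tau_{j-J}]$. This discards at most $J+1$ of those gaps, so (3.3) gives

$$\mu(T')>2MH/\kappa.\tag{3.5}$$

Moreover, $z_i(t'')-z_i(t')\ge2AM$ for all $t'\in T'$ and $i\le r$.

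*Step 3: a decay estimate.* We claim that for $t\le t'$ in $T'$,

$$\min\{h(t),h(t')\}\le H\exp(-\kappa\ell),\qquad\text{where }\ell=\frac{z_0(t')-z_0(t)}{2M}.\tag{3.6}$$

Decompose $z(t'')-z(t')$ as in Step 1, and let $b$ be the sum of the generators with $\lambda_a\ge2A$. By (a) and (b),

$$b_i>0\quad(i\le r),\qquad\|b\|_\infty\le M,\qquad z(t')+[0,2A]b\subset\Pi.$$

Lemma 3.4, applied to the pair $(b,b)$ with both side lengths equal to $A$, gives $\log h(t')\le B_2+2AM$. This proves (3.6) when $\ell<A$.

Now let $\ell\ge A$, and decompose $z(t')-z(t)$. By (a) and (b), there is a generator $a$ such that $(a,b)$ is admissible and $z(t)+[0,2\ell]a\subset\Pi$. On this segment the last coordinate is at least $\log\min\{h(t),h(t')\}$. Since $\Pi$ is convex, taking midpoints of the two segments gives

$$\tfrac12\big(z(t)+z(t')\big)+[0,\ell]a+[0,A]b\subset\Pi.$$

On this set the last coordinate is at least $\log\min\{h(t),h(t')\}-AM$. Lemma 3.4 now gives (3.6).

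*Step 4: integration.* By (3.6), the set $\{z_0(t)\mid t\in T',\ h(t)>\gamma\}$ is empty for $\gamma\ge H$. For $0<\gamma<H$ its diameter is at most $(2M/\kappa)\log(H/\gamma)$. Hence (3.4) yields

$$\mu(T')\le\int_0^H\frac{2M}\kappa\log\frac H\gamma\,d\gamma=\frac{2MH}\kappa,$$

which contradicts (3.5). $\square$

**Corollary 3.1.** *Let Assumption 3.1 hold and let $c>0$. Let $x(\cdot)$ be a locally absolutely continuous curve in $\Omega$. Suppose that, almost everywhere, $\psi(x,\dot x)\le-c\|v(x)\|\|\dot x\|$, and $\dot x=0$ whenever $v(x)=0$. Then its length is at most $\Lambda R/c$. In particular, every solution of $\dot x=v(x)$ in $\Omega$ has length at most $\Lambda R$.*

*Proof.* It suffices to consider a compact parameter interval $[0,\bar s]$. Put $t(s)=c\int_0^s\|v(x)\|\|\dot x\|$, and let $s(t)$ be the smallest preimage of $t$. For $w\in C$ and $s<s'$,

$$\langle w,F(x(s'))-F(x(s))\rangle\le-(t(s')-t(s))\le-(t(s')-t(s))\langle w,e\rangle.$$

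Thus $t\mapsto x(s(t))$ is a descent chain. We have $s(t(s))=s$ wherever $t'(s)>0$, and $\dot x=0$ at almost every other point. A change of variables therefore shows that the integral in Theorem 3.1 equals $c\int_0^{\bar s}\|\dot x\|$. Solutions of $\dot x=v(x)$ satisfy the hypotheses with $c=1$. $\square$

An auxiliary variable turns Theorem 3.1 into a statement about sequences.

**Theorem 3.2.** *Let Assumption 3.1 hold. There is $\Lambda_1$, depending only on $\mathcal F,K,C,e$, with the following property. Let $L>0$ be arbitrary, let $x^1,\dots,x^N\in\Omega$, and let $0<\delta_k\le LR^2$ for $k\le N$. If $F(x^{k+1})\preceq_KF(x^k)-\delta_ke$ for all $k<N$, then*

$$\sum_{k=1}^N\frac{\delta_k}{\|v(x^k)\|+\sqrt{L\delta_k}}\le\Lambda_1R.\tag{3.7}$$

*Proof.* The maps $\widetilde F(x,y)=F(x)-Ly^2e$ on $\Omega\times(-R,R)$ form a tame family, with $L$ as an additional parameter. Let $\widetilde\Lambda$ be its constant in Theorem 3.1. By Lemma 1.1(i), the steepest descent direction of $\widetilde F$ satisfies $\|\tilde v(x,y)\|\le\|v(x)\|+2L|y|$.

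Put $\tau_k=\sum_{j<k}\delta_j$ and define

$$\tilde x(t)=\big(x^k,\sqrt{(t-\tau_k)/L}\big)\qquad\text{for }\tau_k\le t<\tau_{k+1}.$$

Then $\widetilde F(\tilde x(t))+te=F(x^k)+\tau_ke$, which is $K$-nonincreasing in $k$. So $\tilde x$ is a descent chain. On its $k$th interval, $\|\tilde v\|\le2(\|v(x^k)\|+\sqrt{L\delta_k})$. The new domain has diameter $\sqrt5R$, so (3.7) holds with $\Lambda_1=2\sqrt5\,\widetilde\Lambda$. $\square$

Part (i) below extends the finiteness of the set of critical values of a tame function. Part (ii) is a Kurdyka–Łojasiewicz inequality that holds on the whole region. Part (iii) bounds the length of the steepest descent iteration of [2].

**Corollary 3.2.** *Under Assumption 3.1, the following statements hold.*

- (i) *If $x^1,\dots,x^N\in\Omega$ are $K$-critical and $F(x^N)\prec_K\dots\prec_KF(x^1)$, then $N\le\Lambda_1$.*
- (ii) *There is a $K$-nondecreasing function $\Phi:\mathbb R^m\to[0,\Lambda_1R]$ such that every noncritical $x\in\Omega$ satisfies*
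$$\|v(x)\|\,\liminf_{\delta\downarrow0}\frac{\Phi(F(x))-\Phi(F(x)-\delta e)}\delta\ge1.$$
- (iii) *Suppose that $\|JF\|\le G$ on $\Omega$. Let the iterates $x^{k+1}=x^k+\alpha_kv^k$, with $0<\alpha_k\le1$, lie in $\Omega$ and satisfy the first inequality in (1.2). Then $\sum_k\|x^{k+1}-x^k\|\le\Lambda_1(R+\sqrt{GR})/\rho$.*

*Proof.* (i) Take all $\delta_k$ equal to a sufficiently small $\delta$, and take $L=\delta/R^2$. Each term of (3.7) then equals $R$.

(ii) Let $\Phi(y)$ be the supremum of the sums in (3.7) with $L=1$ and $F(x^1)\preceq_Ky$, the empty sum included. This function is $K$-nondecreasing. Placing $x$ at the front of a sequence shows that, for $0<\delta\le R^2$,

$$\Phi(F(x))\ge\frac\delta{\|v(x)\|+\sqrt\delta}+\Phi(F(x)-\delta e).$$

(iii) We may assume $v^k\neq0$. Take $L=G/R$ and $\delta_k=\rho\alpha_k\|v^k\|^2=\rho\|v^k\|\|x^{k+1}-x^k\|\le LR^2$. The $k$th term of (3.7) is at least $\rho\|x^{k+1}-x^k\|/(1+\sqrt{G/R})$. $\square$

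## 4 Convergence analysis

We now apply Theorem 3.2 to line search methods. All sums run over the steps actually performed.

**Assumption 4.1.** The level set $\mathcal L=\{x\mid F(x)\preceq_KF(x^1)\}$ is contained in $\Omega$, and $JF$ is $L$-Lipschitz on $\mathcal L$ for some $L>0$.

**Theorem 4.1.** *Let Assumptions 3.1 and 4.1 hold. Consider any iteration (0.1) with $K$-descent directions and steps satisfying (1.2). Put $\Gamma=2\Lambda_1/(\rho(1-\sigma))$. Then*

$$\sum_k\frac{\psi^2(x^k,d^k)}{\|d^k\|^2\,\|v^k\|}\le\frac{\Gamma LR}{1-\sigma}.\tag{4.1}$$

*In particular, steepest descent satisfies $\sum_k\|v^k\|\le\Gamma LR/(1-\sigma)$.*

*Proof.* All iterates lie in $\mathcal L$. Put

$$p_k=\frac{-\psi(x^k,d^k)}{\|d^k\|},\qquad s^k=x^{k+1}-x^k,\qquad\ell_k=\min\Big\{\|s^k\|,\frac{\|v^k\|}L\Big\}.$$

The second Wolfe condition and Lemma 1.1(iii) give $(1-\sigma)p_k\le L\|s^k\|$. Lemma 1.1(ii) gives $p_k\le\|v^k\|$. Hence

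$$(1-\sigma)p_k\le L\ell_k\le LR.\tag{4.2}$$

Let $\delta_k=\rho(1-\sigma)p_k\ell_k$. The first Wolfe condition gives $F(x^{k+1})\preceq_KF(x^k)-\delta_ke$. By (4.2), $\delta_k\le L\ell_k^2\le LR^2$ and $\sqrt{L\delta_k}\le\|v^k\|$. With $\chi_k=L\ell_k/\|v^k\|$, Theorem 3.2 therefore yields

$$\sum_kp_k\chi_k\le\Gamma LR.\tag{4.3}$$

By (4.2) and Lemma 1.1(iii),

$$\chi_k\ge\max\Big\{\frac{(1-\sigma)p_k}{\|v^k\|},\ 1-\frac{\|v^{k+1}\|}{\|v^k\|}\Big\}.\tag{4.4}$$

Inserting the first of these bounds into (4.3) proves (4.1). $\square$

The directions of Algorithm 2.1 may be long compared with $v^k$. The second bound in (4.4) allows us to handle this without losing a logarithmic factor.

**Theorem 4.2.** *Let Assumptions 3.1 and 4.1 hold. Let $\{x^k\}$ be generated by Nhyb1 or Nhyb2, or by any method (0.1)–(0.2) that satisfies (1.2) and (2.1) with $0<c\le1$ and $0\le\vartheta<1$. There is $\Gamma_1$, depending only on $\Lambda_1,\rho,\sigma,c,\vartheta$, such that*

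$$\sum_k\min_{j\le k}\|v(x^j)\|\le\Gamma_1LR.$$

*Consequently, an $\varepsilon$-critical point is reached after at most $\Gamma_1LR/\varepsilon$ steps.*

*Proof.* Put $q_k=\|v^k\|^2/\|d^k\|$. By (2.1) and the triangle inequality in (0.2),

$$p_k\ge cq_k,\qquad q_1=\|v^1\|,\qquad\frac1{q_{k+1}}\le\frac1{\|v^{k+1}\|}+\frac\vartheta{q_k}.\tag{4.5}$$

Summing the geometric series gives $q_k\ge(1-\vartheta)\min_{j\le k}\|v^j\|$. It is therefore enough to bound $\sum q_k$. Let

$$\nu=\frac2{1-\vartheta},\qquad\vartheta'=\frac{1+\vartheta}2,\qquad\chi=\frac{c(1-\sigma)}{2\nu}.$$

Suppose that steps $1,\dots,N$ are performed. Each $k<N$ falls into at least one of three cases.

- If $\|v^{k+1}\|\ge\nu q_k$, then (4.5) gives $q_k\le\vartheta'q_{k+1}$.
- If $\|v^k\|\le2\nu q_k$, the first bound in (4.4) gives $\chi_k\ge\chi$.
- Otherwise $\|v^{k+1}\|<\|v^k\|/2$, and the second bound in (4.4) gives $\chi_k\ge\frac12\ge\chi$.

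In every case,

$$q_k\le\vartheta'q_{k+1}+\frac{p_k\chi_k}{c\chi}.$$

Sum over $k<N$ and use (4.3). Since $q_N\le LR/(c(1-\sigma))$ by (4.2), we obtain

$$(1-\vartheta')\sum_{k=1}^Nq_k\le\Big(\frac1{c(1-\sigma)}+\frac\Gamma{c\chi}\Big)LR.$$

This proves the first assertion. Each step taken before an $\varepsilon$-critical point is reached contributes more than $\varepsilon$ to the sum, which proves the second. $\square$

**Remark 4.1.** For polynomial objectives of a given degree, with $\Omega$ a ball, $\Gamma_1$ depends neither on the coefficients nor on the ball. The theorem also covers the pure MVFR and MVCD methods of [6] when $\vartheta<1$. It does not cover MVPRP+ or the undamped Fletcher–Reeves method.

A nonincreasing summable sequence is $o(1/k)$. Hence each infinite run in Theorem 4.2 satisfies $\min_{j\le k}\|v^j\|=o(1/k)$. The next theorem shows that this improvement is not uniform in the starting point, even for a fixed problem.

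**Theorem 4.3.** *Let $K=\mathbb R^2_+$ and*

$$F(x)=\big(\|x\|^2-1,\ -x_1(\|x\|^2-1)\big),\qquad x\in\mathbb R^2.$$

*For $0<\varepsilon\le1/30$, let $x^1=\big(\frac12,\sqrt{\frac34+3\varepsilon}\big)$. Consider any iteration (0.1) with $\alpha_k>0$, $\psi(x^k,d^k)\le0$ and $F(x^{k+1})\preceq_KF(x^k)$. Then $\|v(x^k)\|>\varepsilon$ for all $k\le1+1/(75\varepsilon)$.*

*Proof.* Let $x\in\mathcal L$ with $\|x-x^1\|\le\frac1{10}$, and put $z=\|x\|^2-1$. Then $\frac25\le x_1\le\frac35$ and $x_2\ge\frac34$. The inequality $F(x)\preceq_KF(x^1)$ says that $z\le3\varepsilon$ and $zx_1\ge\frac32\varepsilon$. Hence $\frac52\varepsilon\le z\le3\varepsilon$.

We first show that $x$ is not $\varepsilon$-critical. Put $\mu=z/(1+x_1)$, so that $\frac{25}{16}\varepsilon\le\mu\le\frac1{10}$. The vector $d=\big(1,-(x_1+\mu/2)/x_2\big)$ satisfies $JF(x)d=(-\mu,-\mu)$ and $\|d\|\le\sqrt2$. Thus $\psi(x,d)\le-\mu$, and Lemma 1.1(ii) gives $\|v(x)\|\ge\mu/\sqrt2>\varepsilon$.

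Next, let $s$ be a step from $x$. The first objective does not increase, so $\|s\|^2\le-2\langle x,s\rangle$. The derivative of the second objective along $s$ is nonpositive, so $-2x_1\langle x,s\rangle\le zs_1$. Together these give

$$\|s\|\le z/x_1\le\tfrac{15}2\varepsilon.$$

By induction, $\|x^k-x^1\|\le\frac1{10}$ for all $k\le1+1/(75\varepsilon)$, and the assertion follows. $\square$

All level sets in Theorem 4.3 lie in the disc of radius $2$, so Theorem 4.2 applies with constants independent of $\varepsilon$. The worst-case iteration count of Nhyb1 and Nhyb2 over these starting points is therefore $\Theta(1/\varepsilon)$.

**Remark 4.2.** A fixed scalar polynomial $f$ behaves differently. On a compact level set it has a finite set $\Sigma$ of critical values, and the Łojasiewicz inequality gives $\|\nabla f\|\ge c\operatorname{dist}(f,\Sigma)^\theta$ for some $c>0$ and $\theta\in(\frac12,1)$. A Wolfe steepest descent step with gradient norm in $[s,2s]$ decreases $f$ by at least a multiple of $s^2$. There are thus $O(1+s^{1/\theta-2})$ such steps. Summing over dyadic $s\ge\varepsilon$ gives $o(1/\varepsilon)$ steps, uniformly in the starting point. Theorem 4.3 shows that this gain disappears with two objectives.

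## 5 Conclusions

For finitely generated cones and $C^1$ objectives definable in a polynomially bounded o-minimal structure, vector steepest descent curves in a bounded region have uniformly bounded length. On a bounded level set with Lipschitz Jacobian, the discrete form of this result gives a stronger Zoutendijk condition for every Wolfe descent method. It also gives an $O(1/\varepsilon)$ iteration bound for Nhyb1 and Nhyb2, whose order is optimal among monotone methods along descent directions.

The proof gives no usable numerical value for $\Lambda$, and the bounds count iterations rather than line search evaluations. We make no claim for nonpolyhedral cones. Two questions remain: whether $\Lambda$ admits an explicit bound for polynomials comparable to that of [13], and whether Theorem 3.1 holds in every o-minimal structure.
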